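# PeelFDR: Rerunning a Threshold Search Measures Its False Discoveries, for Sparse Signals and Every Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariate-adaptive testing searches a class of thresholds for the one with the most discoveries. How many false discoveries the search can collect depends on the richness of the class and on the correlation among the tests. We show that this number can be measured from a single vector of z-scores: delete the discoveries, search again, and count what is still found. Validity requires only that the null z-scores be jointly Gaussian with mean zero and variance at most one. Their correlation, the alternatives and the complexity of the class are unrestricted.

When all cutoffs are at least $a$, the resulting estimate bounds, with high probability, the false discoveries of every threshold in the class after its cutoffs are multiplied by $1+O(a^{-2})$. When there are at most $s$ alternatives, the estimate exceeds the realized worst case over the original class by at most a small relative error and a small fraction of $s$. Consequently, when signals are sparse and the cutoffs are large and of comparable size, one procedure asymptotically matches an oracle that is told this worst case and has nonvanishing power. This holds for every correlation matrix, with the oracle run at any level below $\alpha/(1+\alpha)$.

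We also prove that the order of the rescaling is optimal for the underlying deletion inequality, that Gaussian marginals alone do not suffice, and that no procedure has the oracle property at bounded cutoffs. The method needs exact maximization over the class, and its constants are large.

## Introduction

Side information can raise the power of multiple testing considerably. `AdaFDR`, by Zhang, Xia and Zou [1], treats its use as an optimization problem: choose a covariate-dependent threshold with as many discoveries as possible, subject to a bound on the false discovery proportion (FDP). Because the optimizer can overfit, the threshold is learned on a random half of the hypotheses and evaluated on the other half with a mirror estimator.

This protection rests on independence. If the hypotheses in a covariate category are near copies of one null statistic, a random split places copies in both halves, and a chance fluctuation confirms itself. Genetic association studies and brain imaging have correlation of this kind, and often only summary statistics are available. The discussion in [1] proposes choosing independent folds, which requires that such folds exist and are known.

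The quantity an analyst needs is the largest number of false discoveries made by any threshold in the class. If it were known, the threshold could be optimized on all the data. Correlation can make this number much larger than under independence, by creating clumps of small p-values. It can also make it much smaller, by reducing the effective number of tests. We ask whether the number can be measured from the observed z-scores alone.

**Overview.** Our procedure, `PeelFDR`, finds the threshold with the most discoveries, deletes those discoveries, and repeats within a fixed deletion budget. The yield of the last search gives an estimate $\widehat{\mathrm{FD}}$.

Describe a threshold by its vector $u$ of z-score cutoffs, and let $\mathrm{FD}(u)$ be its number of false discoveries. Let $\mathscr U$ be any countable class with all cutoffs at least $a$. Theorem 1 states that

$$
\max_{u\in\mathscr U}\mathrm{FD}(\gamma u)\;\le\;\widehat{\mathrm{FD}}\;\le\;(1+3\varepsilon)\max_{u\in\mathscr U}\mathrm{FD}(u)+5\varepsilon s,
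\qquad \gamma^2=1+\frac{32}{a^2}\log\frac{6}{\varepsilon^4\delta}. \tag{1}
$$

The left inequality holds with probability at least $1-\delta$ whenever the null z-scores are jointly Gaussian with mean zero and variance at most one. The right inequality holds for every data set with at most $s$ alternatives. Sparsity is therefore needed for power but not for validity. Neither $\gamma$ nor the error terms involve the number of hypotheses, the correlation matrix or the complexity of $\mathscr U$.

**Related works.** AdaPT [2] and RESET [3] allow flexible learning with finite-sample error control for independent nulls. Cross-weighting [4] allows dependence within folds that are known to be independent. NeuralFDR [5] has an asymptotic guarantee under weak dependence. The bounds for SABHA [6] depend on the complexity of the class and, in the Gaussian case, on the covariance. Other methods use a known dependence model [7], a known dependency graph [8], or additional observations that certify positive correlation [9].

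Even for Gaussian statistics, the Benjamini–Hochberg procedure (BH) can exceed its level [10, 11]; see [12] for mirror estimators under dependence. Procedures valid for all joint distributions [13, 14] are safe, but Theorem 3(b) shows that every such procedure can miss signals that `PeelFDR` finds.

Simultaneous bounds adapt to dependence when it is known or when the raw data can be permuted [15–17]. Our benchmark is the realized quantity whose quantiles those methods approximate. Efron [18] used the center of the z-score histogram to estimate the effect of correlation. Locally simultaneous inference [19] reduces a multiplicity correction when the selected option has few close competitors, with closeness calibrated from the noise distribution or a bound on it. We know of no earlier two-sided guarantee like (1) for an unrestricted class and an unknown correlation matrix.

The proof borrows the use of a correlated copy from the multiple-peaks theory of Chatterjee [20] and of Ding, Eldan and Zhai [21]. Its main tool is Nelson's hypercontractive inequality [22].

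## Results

This section describes the findings. Formal statements are in Methods, and proofs are in the Supplemental Materials.

### Deletion removes signals but not noise

Suppose that, after deleting $s$ hypotheses, no threshold in the class makes more than $b$ discoveries. Trivially, no threshold made more than $b+s$ false discoveries. This bound is useless, because $s$ must be as large as the number of true discoveries.

Theorem 2 replaces $b+s$ by $(1+\varepsilon)b+v$, where $v$ is any small fraction of $s$, at the cost of slightly stricter cutoffs. The reason is that Gaussian noise rarely produces an isolated extreme pattern. Noise that is likely to produce one pattern is also likely to produce many nearly as extreme, on mostly different hypotheses. A small deletion cannot remove them all, whereas it can remove a sparse signal.

### Power for each correlation matrix

Consider an oracle that is told $W=\max_{u\in\mathscr U}\mathrm{FD}(u)$ and accepts a threshold when $W$ is a small enough fraction of its discoveries. Corollary 1 compares `PeelFDR` at level $\alpha$ with this oracle at any fixed level below $\alpha/(1+\alpha)$. Take any fixed threshold that the oracle accepts and that finds a nonvanishing fraction of Gaussian signals. `PeelFDR` certifies its rescaled version, and the rescaling loses a vanishing fraction of its true discoveries.

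The corollary needs the finite cutoffs to lie in $[a,A]$ with $A/a^2\to0$. With $N$ hypotheses, this holds when all nonzero p-value thresholds lie between two negative powers of $N$. Two examples illustrate the range of the result.

*A rich class under weak dependence.* Suppose that the nulls have unit variances and that their correlation matrix has largest eigenvalue at most $\kappa$. Then $\mathbb E\prod_i f_i(z_i)\le\prod_i(\mathbb Ef_i(z_i)^\kappa)^{1/\kappa}$ for nonnegative $f_i$, with products over the nulls [23]. Let $\mathscr U$ be finite, with each threshold having at most $M$ expected false discoveries. Then $\mathbb Ee^{\mathrm{FD}(u)/\kappa}\le e^{2M/\kappa}$, so with probability at least $1-\delta$,

$$W\le 2M+\kappa\log(|\mathscr U|/\delta).$$

`PeelFDR` inherits this bound, up to the errors in (1), without being given $\kappa$.

*Strong dependence.* Suppose that the nulls have unit variances and common correlation $\rho\in(0,1)$, and that there are $s=N^{1-\beta}$ signals. Take the constant cutoff $a=\sqrt{2r\log N}$ with $r>(1-\rho)\beta$. Given the common factor, the expected number of false discoveries is $N^{1-r/(1-\rho)+o(1)}=o(s)$. Hence `PeelFDR` finds almost all signals of any size that exceeds $a$ by a fixed factor. By comparison, a BH rejection set of size $O(s)$ has cutoff at least $(1-o(1))\sqrt{2\beta\log N}$. The same procedure thus gains from strong correlation and is protected against it.

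### Limits

Theorem 3 gives three lower bounds.

- The rescaling in Theorem 2 has the optimal order for fixed $\varepsilon$. Its leading constant is also optimal as $a$ and $s/v$ grow with $\delta$ fixed.
- There are signals that `PeelFDR` recovers and that no procedure valid for arbitrary dependence between Gaussian marginals can find.
- Correlated Gaussian nulls, with a few alternatives among them, can imitate independent signals of bounded size exactly. No procedure therefore has the oracle property at bounded cutoffs.

## Discussion

Overfitting and dependence are usually handled separately, the first by splitting or masking and the second by modeling or permutation. For sparse signals and large cutoffs, inequality (1) handles both with one measurement. It also permits null variances that change with the covariates, provided they are at most one, and alternatives that depend arbitrarily on the nulls.

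The results are theoretical, and they have four limitations.

1. The constants are not practical. With $\varepsilon=\delta=0.1$, formula (1) turns a cutoff of 5 into about 21.
2. The last search must be an exact maximization. A local optimizer, such as the gradient step of `AdaFDR`, may underestimate what remains. Theorem 2 does allow any heuristic for choosing what to delete, and any upper bound on the final maximum.
3. The benchmark is simultaneous control over the class. A method that knows the covariance can sometimes do better, for example by decorrelating the statistics.
4. Statistics that are only approximately Gaussian are not covered.

## Methods

### Definitions and notations

We observe z-scores $z_1,\dots,z_N$ with fixed covariates $\mathbf x_1,\dots,\mathbf x_N$. The indices are partitioned into a fixed unknown set of nulls $\mathscr H_0$ and a set of alternatives $\mathscr H_1$. Write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail.

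A threshold $t(\mathbf x)$ for two-sided p-values corresponds to the cutoff vector $u$ with $2\bar\Phi(u_i)=t(\mathbf x_i)$. Its rejection set is $\mathscr R(u)=\{i:|z_i|\ge u_i\}$. Define

$$
\mathrm D(u)=|\mathscr R(u)|,\qquad \mathrm{FD}(u)=|\mathscr R(u)\cap\mathscr H_0|,\qquad \mathrm{TD}(u)=\mathrm D(u)-\mathrm{FD}(u),
$$

and $\mathrm{FDP}=\mathrm{FD}/(\mathrm D\vee1)$. The false discovery rate (FDR) is the expected FDP.

Fix $a>0$. A *class* is a nonempty countable set $\mathscr U\subseteq[a,\infty]^N$, which may depend on the covariates but not on $z$. Countability serves only to ensure measurability. Put $W(\mathscr U)=\max_{u\in\mathscr U}\mathrm{FD}(u)$ and $\gamma\mathscr U=\{\gamma u:u\in\mathscr U\}$.

**Assumption G.** The vector $(z_i)_{i\in\mathscr H_0}$ is Gaussian with mean zero and variances at most one.

The covariance may be singular, and nothing is assumed about the alternatives.

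### Multiple testing via `PeelFDR`

The procedure takes $J$ pairs $(\mathscr U_j,s_j)$, each consisting of a class and a positive guess at the number of alternatives. The classes may be slices of one family, indexed by a bound on $\sum_i t(\mathbf x_i)$. Unknown sparsity is handled by letting $s_j$ run over powers of two.

**Algorithm 1** (`PeelFDR`, with $\alpha,\varepsilon,\delta\in(0,1)$).

1. Define $\gamma>1$ by $\gamma^2=1+32a^{-2}\log\{6J/(\varepsilon^4\delta)\}$.
2. For each $j$, start from $S=\emptyset$ and repeat:
   - Find $u\in\mathscr U_j$ maximizing $|\mathscr R(u)\setminus S|$, and let $B_j$ be the maximum.
   - If $B_j\le\varepsilon s_j$ or $|S|+B_j>2s_j/\varepsilon$, stop. Otherwise add $\mathscr R(u)$ to $S$.
3. Set $\widehat{\mathrm{FD}}_j=(1+\varepsilon)B_j+3\varepsilon s_j$.
4. Call $\gamma u$ *certified* if, for some $j$, $u\in\mathscr U_j$ and $\widehat{\mathrm{FD}}_j\le\alpha\mathrm D(\gamma u)$.
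5. Report a largest certified rejection set, or nothing if there is none.

Each pair requires at most $2/\varepsilon^2+1$ searches.

### FDP control and power

**Theorem 1** (Validity and accuracy).

(a) *Under Assumption G, with probability at least $1-\delta$, we have $W(\gamma\mathscr U_j)\le\widehat{\mathrm{FD}}_j$ for all $j$. On this event every certified threshold has FDP at most $\alpha$. In particular, the FDR of Algorithm 1 is at most $\alpha+\delta$.*

(b) *For every data vector in which at most $s_j$ alternatives have $|z_i|\ge a$,*
$$\widehat{\mathrm{FD}}_j\le(1+3\varepsilon)W(\mathscr U_j)+5\varepsilon s_j .$$

Part (a) follows from a more general statement, which lets any proposed envelope for the false discoveries be checked against the data.

**Theorem 2** (Deletion inequality). *Let Assumption G hold. Fix a class $\mathscr U$, a function $b:\mathscr U\to[0,\infty)$, numbers $0<v\le s$, and $\varepsilon,\delta\in(0,1]$. Let*

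$$
\gamma=\sqrt{1+\frac{2K}{a^2}},\qquad K\ge\left(\sqrt{\log\frac sv}+3\sqrt{\log\frac{3}{\varepsilon\delta}}\right)^2 .
$$

*Then the probability that both of the following occur is at most $\delta$:*

(i) *some set $S$ with $|S|\le s$ satisfies $|\mathscr R(u)\setminus S|\le b(u)$ for all $u\in\mathscr U$;*

(ii) *some $u\in\mathscr U$ has $\mathrm{FD}(\gamma u)>(1+\varepsilon)b(u)+v$.*

**Corollary 1** (Oracle power). *Consider a sequence of problems in which all finite cutoffs lie in $[a,A]$ and $\zeta=A\log(2J)/a^2\to0$. Run Algorithm 1 at a fixed level $\alpha$ with $\varepsilon=\delta=\zeta$. Suppose that each alternative has a marginal law $\mathcal N(\mu_i,1)$. In each problem, choose a nonrandom $j$ with $|\mathscr H_1|\le s_j$ and a nonrandom $u^*\in\mathscr U_j$. Then*
$$\mathrm{TD}(\gamma u^*)=\mathrm{TD}(u^*)-o_P(s_j).$$
*Moreover, for any fixed $c>0$ and $0<\alpha'<\alpha$,*
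$$
\mathbb P\big(\mathrm{TD}(u^*)\ge cs_j,\ \ W(\mathscr U_j)\le\alpha'\,\mathrm{TD}(u^*),\ \ \gamma u^*\text{ is not certified}\big)\to0 .
$$
*Both conclusions are uniform over the classes and the joint law of the z-scores.*

Since $\mathrm D\le\mathrm{TD}+W$, the condition $W\le\alpha'\mathrm{TD}$ holds whenever $W/\mathrm D\le\alpha'/(1+\alpha')$. This gives the oracle comparison stated in Results.

### Lower bounds

**Theorem 3.**

(a) *(Size of the rescaling.) Let $\delta<1/12$ and $2\bar\Phi(a)\le\delta$. Let $v\ge1$ be an integer with $r=\lfloor s/(v+1)\rfloor\ge1$. If the conclusion of Theorem 2 holds with some $K\ge0$ for all $N$, $\mathscr U$, $b$ and correlation matrices, then*
$$(1+a^{-2})K>\log\frac{r}{12\delta}.$$

(b) *(Joint Gaussianity.) Take $M\to\infty$ known groups of $n=\lceil\log M\rceil$ hypotheses, with independent standard normal noise. One uniformly chosen group has all means equal to $m=(\log M)^{1/4}$, and the other means are zero. With the class that selects one group and applies the cutoff $m/2$, and with $s_1=n$, `PeelFDR` tuned as in Corollary 1 finds a fraction $1-o_P(1)$ of the alternatives. In contrast, suppose that a procedure has $\mathbb P(\mathrm{FDP}>\alpha)\le\delta'$ for all joint laws with standard normal null marginals. Then it makes a discovery with probability at most $\delta'+o(1)$.*

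(c) *(Large cutoffs.) For all $\alpha,\eta\in(0,1)$ and $m>0$ there is $\delta_*>0$ with the following property. Suppose that a procedure has $\mathbb P(\mathrm{FDP}>\alpha)\le\delta_*$ whenever $z\sim\mathcal N(\mu,\Sigma)$ with unit variances and $\mathscr H_0=\{i:\mu_i=0\}$. Then for every $N$ and $\pi\in(0,1)$ there is a distribution $G$ with $G([m-\eta,m+\eta])\ge1-\eta$ such that*
$$\mathbb P(\mathrm D>\eta\pi N)\le\eta$$
*in the model where $\Sigma=I$ and each $\mu_i$, independently, is drawn from $G$ with probability $\pi$ and is zero otherwise.*

In (c), fix $\pi$ and a small $\eta$, and take $m$ large. As $N\to\infty$, the oracle accepts the constant cutoff $m/2$ and finds most signals with probability tending to one. A procedure whose error probability tends to zero uniformly over all Gaussian models cannot match it for every such $G$.

# Supplemental Materials

## 1 Proofs and Auxiliary Lemmas

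### 1.1 Proof of Theorem 1

**Step 1: validity.** For each $j$ and each integer $1\le k<2/\varepsilon^3$, apply Theorem 2 to $\mathscr U_j$ with

$$s=2s_j/\varepsilon,\qquad v=\varepsilon s_j,\qquad b\equiv kv,$$

and error probability $\varepsilon^3\delta/(2J)$. Both logarithms in that theorem are at most $\log\{6J/(\varepsilon^4\delta)\}$, so the value of $\gamma$ in Algorithm 1 is admissible. By a union bound, with probability at least $1-\delta$ none of these exceptional events occurs.

Work on this event, fix $j$, and let $k=1\vee\lceil B_j/v\rceil$. Then $B_j\le kv\le B_j+v$. The final set $S$ has size at most $s$ and satisfies (i) with $b\equiv kv$.

- If $k<2/\varepsilon^3$, then (ii) fails, so $W(\gamma\mathscr U_j)\le(1+\varepsilon)kv+v$.
- If $k\ge2/\varepsilon^3$, then $s\le\varepsilon kv$, so $W(\gamma\mathscr U_j)\le B_j+s\le(1+\varepsilon)kv$.

In both cases $W(\gamma\mathscr U_j)\le(1+\varepsilon)B_j+3v=\widehat{\mathrm{FD}}_j$. The claims about FDP and FDR follow.

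**Step 2: accuracy.** Write $W=W(\mathscr U_j)$, and suppose that the final $B_j$ exceeds both $(1+\varepsilon)W$ and $\varepsilon s_j$. The loop then stopped because $|S|+B_j>2s_j/\varepsilon$.

The successive maxima do not increase. Hence every set $\mathscr R(u)\setminus S$ found by the loop, including the last, has more than $(1+\varepsilon)W$ elements. At most $W$ of them are null, so a fraction at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$ are alternatives.

These sets are disjoint and have total size above $2s_j/\varepsilon$. They therefore contain more than $s_j$ alternatives, all with $|z_i|\ge a$, which is a contradiction. Thus $B_j\le(1+\varepsilon)W+\varepsilon s_j$, and (b) follows. □

### 1.2 Proof of Theorem 2

We use Nelson's inequality [22] in its two-function form. Let $g,g'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho\le1$. If $r,r'>1$ and $(r-1)(r'-1)\ge\rho^2$, then for nonnegative measurable functions $x,y$,

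$$
\mathbb E[x(g)y(g')]\le\|x\|_r\,\|y\|_{r'}, \tag{2}
$$

where the norms are taken under the standard Gaussian law.

**Step 1: reduce to an event about the nulls.** Write the null z-scores as $\langle h_i,g\rangle$, where $g$ is standard Gaussian and $\|h_i\|\le1$. Let $E$ be the set of $g$ with the following two properties.

- Some $S\subseteq\mathscr H_0$ with $|S|\le s$ satisfies
$$\#\{i\in\mathscr H_0\setminus S:|\langle h_i,g\rangle|\ge u_i\}\le b(u)\quad\text{for all }u\in\mathscr U. \tag{3}$$
- For some $u\in\mathscr U$, the set $C=\{i\in\mathscr H_0:|\langle h_i,g\rangle|\ge\gamma u_i\}$ has more than $(1+\varepsilon)b(u)+v$ elements.

Whatever the alternatives are, (i) and (ii) together imply $g\in E$. It therefore suffices to show that $p=\mathbb P(g\in E)\le\delta$.

For $g\in E$, let $S(g)$ and $u(g)$ be the first witnesses in fixed enumerations, and let $C(g)$ be the corresponding set. For $i\in\mathscr H_0$ define

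$$
x_i(g)=\frac{\mathbb I\{i\in C(g)\}}{|C(g)|},\qquad y_i(g)=\mathbb I\{i\in S(g)\}
$$

on $E$, and set both to zero elsewhere. Then

$$
\sum_i\mathbb Ex_i=p,\qquad \sum_i\mathbb Ey_i\le sp,\qquad x_i\le\frac1v,\qquad \mathbb P(x_i\ne0)\le e^{-\gamma^2a^2/2}. \tag{4}
$$

The last bound holds because $x_i\ne0$ requires $|\langle h_i,g\rangle|\ge\gamma a$.

**Step 2: compare with a correlated copy.** Put

$$\ell=\log\frac3{\varepsilon\delta},\qquad H=\log\frac sv,\qquad L=\big(\sqrt\ell+\sqrt{\ell+H}\big)^2 .$$

Since $(\sqrt L-\sqrt\ell)^2=\ell+H$ and $\sqrt L+\sqrt\ell\le\sqrt H+3\sqrt\ell\le\sqrt K$, we have

$$
L-H=2\sqrt{L\ell},\qquad K-L\ge2\sqrt{L\ell}. \tag{5}
$$

Define $\rho>0$ by $\rho^2=1-2L/(\gamma^2a^2)$. This is possible because $\gamma^2a^2=a^2+2K>2L$. Let $g'=\rho g+\sqrt{1-\rho^2}\,g''$, where $g''$ is an independent copy of $g$.

Suppose that $g$ and $g'$ both lie in $E$, and apply (3) at $g'$ to the cutoff vector $u(g)$. It shows that at most $b(u(g))$ members of $C(g)$ both lie outside $S(g')$ and satisfy $|\langle h_i,g'\rangle|\ge u_i(g)$. Since $b(u(g))<|C(g)|/(1+\varepsilon)$, the other members make up a fraction at least $\varepsilon/2$ of $C(g)$. Therefore

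$$
\frac\varepsilon2\,\mathbb I\{g,g'\in E\}\le\sum_ix_i(g)\,\mathbb I\{|\langle h_i,g'\rangle|<u_i(g)\}+\sum_ix_i(g)y_i(g'). \tag{6}
$$

The pair $(g,g')$ can be represented as conditionally independent and identically distributed given a shared Gaussian component. Jensen's inequality then gives $\mathbb P(g,g'\in E)\ge p^2$.

**Step 3: the pattern survives in the copy.** Condition on $g\in E$, and let $i\in C(g)$. Then $|\langle h_i,g\rangle|\ge\gamma u_i(g)$ and $u_i(g)\ge a$. Since $\gamma^{-2}=1-2K/(\gamma^2a^2)<\rho^2$,

$$
\rho\gamma-1\ge\frac\gamma2(\rho^2-\gamma^{-2})=\frac{K-L}{\gamma a^2}.
$$

For $|\langle h_i,g'\rangle|<u_i(g)$ to occur, $\langle h_i,g''\rangle$ must have sign opposite to $\langle h_i,g\rangle$ and magnitude at least

$$
\frac{(\rho\gamma-1)a}{\sqrt{1-\rho^2}}\ge\frac{K-L}{\sqrt{2L}}\ge\sqrt{2\ell},
$$

where the last step uses (5). This has conditional probability at most $e^{-\ell}/2$. The first sum in (6) thus has expectation at most $pe^{-\ell}/2$.

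**Step 4: the deletion set of the copy misses the pattern.** Let $\theta=\sqrt{\ell/L}\in(0,1/2]$, and take

$$r'=\frac1\theta,\qquad r=1+\frac{\rho^2\theta}{1-\theta}.$$

Then $(r-1)(r'-1)=\rho^2$, and

$$
\frac1r=\frac{1-\theta}{1-\theta(1-\rho^2)}\ge(1-\theta)+\theta(1-\theta)(1-\rho^2).
$$

Apply Hölder's inequality on the support of $x_i$. By (4) and the identity $(1-\rho^2)\gamma^2a^2/2=L$,

$$
\|x_i\|_r\le\|x_i\|_{1/(1-\theta)}\;\mathbb P(x_i\neq0)^{1/r-(1-\theta)}\le v^{-\theta}(\mathbb Ex_i)^{1-\theta}e^{-\theta(1-\theta)L}.
$$

Also $\|y_i\|_{r'}=(\mathbb Ey_i)^\theta$. Using (2), and then Hölder's inequality for the sum over $i$,

$$
\sum_i\mathbb E[x_i(g)y_i(g')]\le v^{-\theta}e^{-\theta(1-\theta)L}\,p^{1-\theta}(sp)^\theta=p\,e^{-\theta(L-H)+\theta^2L}=pe^{-\ell}.
$$

The last equality follows from (5).

**Step 5: conclude.** Taking expectations in (6) gives $\varepsilon p^2/2\le\frac32pe^{-\ell}$. Hence $p\le3e^{-\ell}/\varepsilon=\delta$. □

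### 1.3 Proof of Corollary 1

We have
$$A(\gamma-1)\le16Aa^{-2}\log(6J/\zeta^5)=O\big(\zeta\log(1/\zeta)\big)\to0.$$
For an alternative, $|z_i|$ has density at most one. Therefore

$$\mathbb E[\mathrm{TD}(u^*)-\mathrm{TD}(\gamma u^*)]\le s_jA(\gamma-1)=o(s_j),$$

and Markov's inequality proves the first claim.

Now suppose that $\mathrm{TD}(u^*)\ge cs_j$ and $W(\mathscr U_j)\le\alpha'\mathrm{TD}(u^*)$. Theorem 1(b) gives $\widehat{\mathrm{FD}}_j\le(\alpha'+o(1))\mathrm{TD}(u^*)$. The first claim gives $\mathrm D(\gamma u^*)\ge(1-o_P(1))\mathrm{TD}(u^*)$. Since $\alpha'<\alpha$, the probability that these two conditions hold while certification fails tends to zero. □

### 1.4 Proof of Theorem 3

**Part (a).** Put $\tau=2\bar\Phi(a)$ and $\tau'=2\bar\Phi(\gamma a)$. Because $x\bar\Phi(x)/\phi(x)$ is increasing for $x>0$, we have $\tau\le\gamma e^K\tau'$. Let $n=\lceil2\delta/\tau'\rceil$, so that $2\delta\le n\tau'\le3\delta$.

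Take $n$ independent standard normal variables, and repeat each one $v+1$ times to form the z-scores, all of them null. Let $\mathscr U$ consist of the constant cutoff $a$, and let $b=0$.

Both (i) and (ii) occur if exactly one of the $n$ variables reaches $\gamma a$ in absolute value and fewer than $r$ others reach $a$. By a union bound and Markov's inequality, this has probability at least

$$n\tau'\,(1-n\tau'-n\tau/r).$$

If $\gamma e^K\le r/(12\delta)$, then $n\tau/r\le1/4$. As $n\tau'<1/4$, the probability would exceed $\delta$. Hence $K+\log\gamma>\log\{r/(12\delta)\}$, and $\log\gamma\le K/a^2$ completes the proof.

**Part (b).** Here $a=A=m/2\to\infty$ and $J=1$, so Corollary 1 applies conditionally on the signal group. For each fixed $c>0$,

$$\mathbb P(W\ge cn)\le M\,2^n\{2\bar\Phi(a)\}^{cn}\to0 .$$

The threshold that selects the signal group has $(1-o_P(1))n$ true discoveries, so its rescaled version is certified with probability tending to one. The output therefore has at least $(1-o_P(1))n$ discoveries, of which at most $W=o_P(n)$ are false.

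For the second claim, let $Q$ be the law of $z$, averaged over the signal group. Let $Q'\le Q$ be the part of this law arising from the event that every alternative is at most $m+\sqrt{\log M}$. It has mass $1-o(1)$, and each of its marginal densities is at most $(1+c_M)\phi$, where

$$c_M=M^{-1}\exp\big(m\sqrt{\log M}+m^2/2\big)\to0.$$

Thus $Q'/(1+c_M)$ has marginal densities $f_i\le\phi$ and mass $1-q$, with $0<q\to0$. Add to it $q$ times the product measure with marginal densities $(\phi-f_i)/q$. The result is a probability law with standard normal marginals, within total variation distance $q$ of $Q$.

Declare every hypothesis null under this law. Any discovery then gives $\mathrm{FDP}=1$, so a discovery has probability at most $\delta'$. Under $Q$ it has probability at most $\delta'+q$.

**Part (c).** Apply Lemma 1 with $\beta\le\eta$ so small that the mass $|\nu|$ is at most $(1-\alpha)\eta^2/2$. Independently for each hypothesis, draw a mean $\mu_i$ and a loading $\lambda_i$ as follows.

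- With probability $1-\pi$, take $(\mu_i,\lambda_i)=(0,0)$.
- With probability $\pi/(1+|\nu|)$, take $(0,\beta)$.
- Otherwise, draw $(x,\lambda)$ from $\nu/|\nu|$ and take $(m+x-\lambda m/\beta,\ \lambda)$.

Set $z_i=\mu_i+\lambda_ig+\sqrt{1-\lambda_i^2}\,e_i$, where $g,e_1,\dots,e_N$ are independent standard normal variables, independent of these draws. Given the means and loadings, $z$ is Gaussian with unit variances, so $\mathbb P(\mathrm{FDP}>\alpha)\le\delta_*$. The number of alternatives is independent of $g$ and has mean at most $|\nu|\pi N$.

Put $y=g-m/\beta$, $p_0=\mathbb P(|y|\le1)$ and $\delta_*=\eta p_0/2$. If $\mathrm D>\eta\pi N$ and $\mathrm{FDP}\le\alpha$, there are more than $(1-\alpha)\eta\pi N$ alternatives. By Markov's inequality,

$$
\mathbb P\big(\mathrm D>\eta\pi N\ \big|\ |y|\le1\big)\le\frac{\delta_*}{p_0}+\frac{|\nu|}{(1-\alpha)\eta}\le\eta .
$$

The same bound therefore holds conditionally on some value $y\in[-1,1]$.

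Given this value, the $z_i$ are independent and identically distributed. By Lemma 1 their common law is $(1-\pi)\mathcal N(0,1)+\pi\,G*\mathcal N(0,1)$. Here $G$ is the sum of a unit atom at $m+\beta y$ and the translate of $G_y$ by $m$, divided by $1+|\nu|$. This is the law of the data in the stated independent model, and $G([m-\eta,m+\eta])\ge1/(1+|\nu|)\ge1-\eta$. □

### 1.5 Lemma 1 with proof

**Lemma 1** (Hiding a common factor). *There is an absolute constant $C$ with the following property. For every $\beta\in(0,1/4]$ there are a positive measure $\nu$ on $\mathbb R\times[0,1]$ of mass at most $C\beta^2$, and positive measures $G_y$ on $\mathbb R$, such that for all $|y|\le1$,*

$$
\mathcal N(\beta y,1-\beta^2)+\int\mathcal N(x+\lambda y,1-\lambda^2)\,\nu(dx,d\lambda)=\mathcal N(\beta y,1)+G_y*\mathcal N(0,1). \tag{7}
$$

*Proof.* We first solve (7) with signed measures and then make them positive. The symbol $C$ denotes absolute constants, and $\hat f(\omega)=\int e^{i\omega x}f(x)\,dx$.

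**Step 1: extrapolate in the loading.** For each integer $l\ge0$, put $d_l=\lceil l^2/100\rceil+3$ and $\lambda_{lj}=\frac12+\frac{j}{2d_l}$ for $0\le j<d_l$. Let $q_{lj}$ be the Lagrange weights for evaluation at $\beta$, so that $\sum_jq_{lj}\lambda_{lj}^n=\beta^n$ for $0\le n<d_l$. Their product formula gives

$$
\sum_j|q_{lj}|\le\sum_j\frac{(2d_l)^{d_l-1}}{j!\,(d_l-1-j)!}\le(4e)^{d_l}.
$$

The Taylor series of $R_l(t)=e^{i\beta t}-\sum_jq_{lj}e^{i\lambda_{lj}t}$ has no terms of degree below $d_l$. Hence, for $|t|\le l+1$, the function $R_l$ and its first two derivatives are bounded in modulus by

$$
\frac{2(4e)^{d_l}(l+1)^{d_l}e^{l+1}}{(d_l-2)!}\le Ce^{-l^2}.
$$

The last inequality holds because the logarithm of the left side is $-(1+o(1))l^2\log l/100$.

**Step 2: a signed solution.** Choose a smooth even partition of unity $(\chi_l)_{l\ge0}$, with $\chi_l$ supported in $\{l-1\le|\omega|\le l+1\}$ and with first two derivatives bounded uniformly in $l$. Put $\psi(\omega)=e^{\beta^2\omega^2/2}-1$. Define functions $c_{lj}$ and $r_y$ by

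$$
\hat c_{lj}(\omega)=-q_{lj}\,\chi_l(\omega)\psi(\omega)e^{-\lambda_{lj}^2\omega^2/2},\qquad \hat r_y(\omega)=\psi(\omega)\sum_l\chi_l(\omega)R_l(\omega y).
$$

Both transforms are Hermitian, so these functions are real.

The function $\psi$ and its first two derivatives are bounded by $C\beta^2(1+\omega^2)e^{\omega^2/32}$. Since $\lambda_{lj}\ge1/2$,

$$
\sum_j\big(\|\hat c_{lj}\|_1+\|\hat c_{lj}''\|_1\big)\le C\beta^2(4e)^{d_l}(l+1)^4e^{-3(l-1)_+^2/32}.
$$

This is summable in $l$, because $\log(4e)/100<3/32$. By Step 1, also $\|\hat r_y\|_1+\|\hat r_y''\|_1\le C\beta^2$ uniformly in $|y|\le1$.

Let $h$ be the standard Cauchy density. Fourier inversion gives $(1+x^2)|f(x)|\le\|\hat f\|_1+\|\hat f''\|_1$. Hence there are positive numbers $m_0$ and $m_{lj}$, not depending on $y$, with

$$
|c_{lj}|\le m_{lj}h,\qquad |r_y|\le m_0h,\qquad m_0+\sum_{l,j}m_{lj}\le C\beta^2 .
$$

The Fourier transform of

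$$
\mathcal N(\beta y,1-\beta^2)-\mathcal N(\beta y,1)+\sum_{l,j}\int\mathcal N(x+\lambda_{lj}y,1-\lambda_{lj}^2)\,c_{lj}(x)\,dx
$$

equals

$$
e^{-\omega^2/2}\psi(\omega)\sum_l\chi_l(\omega)\Big(e^{i\omega\beta y}-\sum_jq_{lj}e^{i\omega\lambda_{lj}y}\Big)=e^{-\omega^2/2}\hat r_y(\omega).
$$

So (7) holds with the signed density $c_{lj}$ at loading $\lambda_{lj}$, and with $r_y$ in place of $G_y$.

**Step 3: restore positivity.** For $0\le\lambda\le1$, let $h_\lambda=h*\mathcal N(0,\lambda^2)$. We have $h(x-t)\ge h(x)/3$ for $|t|\le1$, and $\mathcal N(0,\lambda^2)$ gives $[-1,1]$ mass at least $2/3$. Therefore $h_\lambda\ge h/5$. Moreover,

$$\int\mathcal N(x+\lambda y,1-\lambda^2)\,h_\lambda(x)\,dx=h(\cdot-\lambda y)*\mathcal N(0,1).$$

Let $\nu$ have density $c_{lj}+5m_{lj}h_{\lambda_{lj}}$ at loading $\lambda_{lj}$, summed over $l$ and $j$, and density $m_0h$ at loading $0$. Let $G_y$ have density

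$$r_y+m_0h+5\sum_{l,j}m_{lj}\,h(\cdot-\lambda_{lj}y).$$

Both measures are positive, and $\nu$ has mass at most $C\beta^2$. We have added the same measure to both sides of the signed identity, so (7) holds. □
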